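# With Few Labels, the Density Evolution of AMP–BP Is Slowest at Critical Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** AMP–BP is a message-passing algorithm for the semi-supervised contextual stochastic block model (CSBM), and it has been observed to converge in about ten iterations. We ask which parameters make it slowest. We answer this for two balanced groups, at the level of density evolution, with convergence measured by the mean squared error. Suppose the fraction $\rho$ of revealed labels is below an absolute constant, which we do not compute. Then the largest excess error after $t$ iterations, over all degrees, signal-to-noise ratios and aspect ratios, is $\kappa_\rho^{\,t+o(t)}$, where $\kappa_\rho e^{1-\kappa_\rho}=1-\rho$. This rate is attained by the model with no features, no edges between the groups and average degree one, that is, by critical percolation. The proof turns density evolution into a self-adjoint spectral problem and uses a ground-state inequality in the complex plane.

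## 1 Introduction

In the CSBM [1], hidden node labels are observed through a sparse graph and through high-dimensional Gaussian features. Duranthon and Zdeborová [2] derived the AMP–BP algorithm for the semi-supervised version of this model and proposed it as a baseline for graph neural networks. In experiments with a tenth of the labels revealed, they found that a number of iterations of order ten is enough.

Our motivation is to know how far this observation depends on the parameters. Iterative algorithms slow down near phase transitions. The CSBM has a whole surface of them, $\lambda^2+\mu^2/\alpha=1$, which the revealed labels only smooth out. How many iterations suffice for *every* CSBM with a given fraction $\rho$ of labels, and which model needs them?

We solve this extremal problem for the density evolution of AMP–BP, for all sufficiently small $\rho$. The worst-case convergence rate is exactly the root $\kappa_\rho\in(0,1)$ of
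$$\kappa_\rho\,e^{1-\kappa_\rho}=1-\rho,\qquad\text{so that}\qquad \kappa_\rho=1-\sqrt{2\rho}+O(\rho).\tag{1}$$
It is attained by a model with no noise at all, in which inference amounts to searching a critical random graph for a labelled node. We also show that if the average degree is kept above a constant larger than one, the worst-case rate is $1-(2+o(1))\sqrt\rho$ as $\rho\to0$.

**Related work.** For belief propagation (BP) on two-group block models, contraction estimates at small or large signal-to-noise ratio appear in [3, 4, 5]. Abbe, Cornacchia, Gu and Polyanskiy [6] used the Bhattacharyya coefficient to cover all $\lambda^2$ outside $[1,3.513]$. The closest work is that of Yu and Polyanskiy [7]. Building on the stringy tree lemma of [8], they proved uniqueness of the fixed point at every signal-to-noise ratio, through a contraction that is strict but not multiplicative. Optimal local classifiers for fixed-dimensional features, and the value of their depth, are studied in [9, 10]. We know of no earlier determination of the worst-case rate, even without features.

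Our preliminary bound in Appendix A adapts the comparison of channels in [7]. The quadratic form in Section 4 comes from the moment expansion of entropy used in coding theory [11]. Testing a linearized operator against the nonlinear solution is a classical device for sublinear elliptic equations [12], where it rests on Picone's identity. The new ingredient is a version of that identity for an operator that does not preserve positivity.

## 2 Setup

### 2.1 Contextual stochastic block model

There are $N$ nodes with independent uniform labels $u_i=\pm1$. Nodes $i$ and $j$ are joined with probability $(d+\lambda\sqrt d\,u_iu_j)/N$, where $d>0$ and $|\lambda|\le\sqrt d$. Node $i$ has the features $\sqrt{\mu/N}\,u_iv+Z_i$, with $v$ and $Z_i$ standard Gaussian in $\mathbb R^P$ and $\alpha=N/P$. A random fraction $\rho\in(0,1)$ of the labels is revealed. We put $\theta=|\lambda|/\sqrt d\in[0,1]$, so that $\lambda^2=d\theta^2$.

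### 2.2 Density evolution

A *channel* is an even probability measure on $[-1,1]$, viewed as the law of a posterior mean of a uniform sign. Two conditionally independent observations combine according to
$$\int g\,\mathrm d(a*a')=\iint(1+xy)\,g\Big(\frac{x+y}{1+xy}\Big)\,a(\mathrm dx)\,a'(\mathrm dy).$$
We use the following notation:

- $a^\theta$ is the law of $\theta x$ for $x\sim a$.
- $\mathrm{Poi}_d(a)=\sum_{n\ge0} e^{-d}\frac{d^n}{n!}a^{*n}$.
- $E_\rho=(1-\rho)\delta_0+\frac\rho2(\delta_1+\delta_{-1})$ describes the revealed labels.
- $G_\gamma$ is the law of $\tanh(\gamma u+\sqrt\gamma\,\xi)$, with $u$ a uniform sign and $\xi$ standard Gaussian.

The density evolution of AMP–BP is
$$c_0=E_\rho,\qquad c_{t+1}=E_\rho*G_{\Gamma(m_t)}*\mathrm{Poi}_d(c_t^\theta),\qquad m_t=\int x^2\,c_t(\mathrm dx),\tag{2}$$
with $\Gamma(m)=\frac{\mu^2}{\alpha}\frac{m}{1+\mu m}$. The mean squared error at step $t$ is $1-m_t$.

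We treat a slightly larger class. A *model* is a triple $(d,\theta,\Gamma)$ in which $\Gamma:(0,1]\to[0,\infty)$ is nondecreasing and $\Gamma(m)/m$ is nonincreasing. Constant $\Gamma$ corresponds to Gaussian features with known centroids. The dense limit corresponds to taking $\theta=0$ and adding a linear term to $\Gamma$.

For constant $\Gamma$, the recursion describes BP on the graph by local weak convergence. For $\lambda=0$ it is the state evolution of approximate message passing (AMP). In general it is the cavity description of the algorithm of [2] as $N\to\infty$ at fixed $t$. We take (2) as our starting point and make no claim about finite $N$.

## 3 The worst-case convergence rate

The sequence $c_t$ converges to the unique fixed point $c$ of (2), as shown in Appendix A. Write $m=\lim m_t$ and
$$\Delta_t(\rho)=\sup_{(d,\theta,\Gamma)}\,(m-m_t).$$
The maximizing model is allowed to depend on $t$.

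**Theorem 1.**

**(a)** *For every $\rho$, we have $\Delta_t\le2(1-\rho)^{t+1}$ and $\liminf_t\Delta_t^{1/t}\ge\kappa_\rho$.*

**(b)** *There is an absolute constant $\rho_0>0$ such that, for all $\rho\le\rho_0$,*
$$\lim_{t\to\infty}\Delta_t(\rho)^{1/t}=\kappa_\rho .$$
*This rate is attained by the CSBM with $d=\lambda=1$ and $\mu=0$.*

**(c)** *Fix $d_0>1$ and restrict the supremum to $d\ge d_0$. Then $\liminf_t\Delta_t^{1/t}$ and $\limsup_t\Delta_t^{1/t}$ are both $1-(2+o(1))\sqrt\rho$ as $\rho\to0$.*

**(d)** *If the supremum is restricted to $\theta\in\{0,1\}$, the limit in (b) holds for every $\rho$.*

*All four statements remain true if the supremum is taken over CSBMs only.*

**The slowest model.** For $\theta=1$ and $\Gamma=0$, neighbours always agree, and a node learns its label exactly when it finds a labelled node. The recursion becomes
$$1-m_{t+1}=(1-\rho)e^{-dm_t}.$$
Its convergence rate is its slope $d(1-m)$ at the fixed point. At $d=1$ the fixed-point equation is (1) with $\kappa_\rho=1-m$. This proves the lower bounds in (a), (b) and (d).

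**Number of iterations.** For $\rho\le\rho_0$, the smallest $t$ that brings every model within $\varepsilon$ of its limit is
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\kappa_\rho)}\qquad(\varepsilon\to0).$$
For small $\rho$ this is about $\log(1/\varepsilon)/\sqrt{2\rho}$.

**Depth of local estimators.** For constant $\Gamma$, the best estimator that reads a neighbourhood of radius $t$ has limiting error between $1-m_{t+1}$ and $1-m_t$. The same formula therefore gives the worst-case radius that a local estimator, such as a message-passing network, needs to come within $\varepsilon$ of the error $1-m$.

## 4 Density evolution as a spectral problem

### 4.1 The linearized operator

For $\omega\in\mathbb R$ put $s=(1+i\omega)/2$ and
$$w_x(\omega)=1-\sqrt{1-x^2}\,\cos(\omega\operatorname{artanh}x),\qquad w_{\pm1}=1,\qquad \Omega=\tfrac12(1+\omega^2).$$
For a channel $a$ let $W_a=\int w_x\,a(\mathrm dx)$. Then
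$$1-W_a=\int(1+x)^s(1-x)^{1-s}\,a(\mathrm dx)$$
is the Hellinger transform of $a$, which turns $*$ into a product. It equals $1-\rho$ for $E_\rho$, $e^{-\gamma\Omega}$ for $G_\gamma$, and $e^{-dW_a}$ for $\mathrm{Poi}_d(a)$.

Let $\mathcal H$ be the Hilbert space of real even functions with the inner product
$$\langle f,g\rangle=\int_{\mathbb R} f(\omega)g(\omega)\,\frac{\mathrm d\omega}{2(1+\omega^2)\cosh(\pi\omega/2)} .$$

**Lemma 2.** *The space $\mathcal H$ has an orthogonal basis $(e_n)_{n\ge1}$ of polynomials divisible by $\Omega$, such that $e_1=\Omega$ and*
$$\|e_n\|^2=\frac1{2n(2n-1)},\qquad w_x=\sum_{n\ge1}x^{2n}e_n\quad(|x|\le1).$$

Define $D$ by $De_n=ne_n$, and let $\Pi$ be the orthogonal projection on $\Omega$. By the lemma, $W_{a^\theta}=\theta^{2D}W_a$ and $\Pi W_a=(\int x^2\mathrm da)\,\Omega$.

At the fixed point of (2), set $W=W_c$, $\tau=\Gamma(m)/m$ and $\Lambda=\lambda^2+\tau$. The fixed-point equation reads
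$$M=d\,\theta^{2D}+\tau\Pi,\qquad V=MW,\qquad C:=1-W=(1-\rho)e^{-V}.\tag{3}$$
The operator $M$ is positive semidefinite, with norm $\Lambda$. We let functions of $\omega$ act by multiplication and define
$$L=\|C^{1/2}MC^{1/2}\|=\|M^{1/2}CM^{1/2}\|\le\Lambda .$$

**Proposition 3.** *For fixed $\rho$ and any family of models,*
$$\limsup_{t\to\infty}\ \sup\,(m-m_t)^{1/t}\le\sup L,$$
*where both suprema run over the family.*

### 4.2 Why percolation is extremal

Write $V=1-\kappa_\rho+z$, so that $C=\kappa_\rho e^{-z}$. The inequality $(1+z)e^{-z}\le1$ is then equivalent to
$$\frac{VC}{W}\le\kappa_\rho .\tag{4}$$
Each frequency $\omega$ thus behaves like a percolation model of degree $V/W$. We would be done if the ground-state inequality
$$M\le V/W\tag{5}$$
held between operators, since it gives $L\le\sup_\omega VC/W$.

For $\theta\in\{0,1\}$ it does hold. In that case $M$ is a nonnegative combination of the identity and $\Pi$, and $\Pi\le m\Omega/W$ by Cauchy–Schwarz. Together with Proposition 3, this proves Theorem 1(d).

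For $0<\theta<1$ the operator $\theta^{2D}$ does not preserve positivity, so the usual proof of (5) is unavailable. We prove a logarithmic version instead. It uses that $W_a$ extends without zeros to the strip $0<\operatorname{Re}s<1$.

**Proposition 4.** *Let $0<\theta<1$ and let $a\neq\delta_0$ be a channel. For every finite linear combination $\psi$ of the $e_n$,*
$$\big\langle\psi,\log(\theta^{2D})\,\psi\big\rangle\le\big\langle\psi,\log(W_{a^\theta}/W_a)\,\psi\big\rangle .$$

The logarithmic version is strong enough near percolation. Elsewhere $M$ has a spectral gap and perturbation theory applies. The two cases are distinguished by the second eigenvalue $b=d\theta^4$ of $M$.

**Proposition 5.** *Consider a sequence of models with $\rho\to0$ and $\liminf L\ge1$, along which $b$ converges in $[0,\infty]$.*

1. *If $\lim b<1$, then $L\le1-(2-o(1))\sqrt\rho$.*
2. *Otherwise $d\to1$, and eventually $L\le\kappa_\rho$.*

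### 4.3 Proof of Theorem 1

The upper bound in (a) is proved in Appendix A, and (d) was proved above.

If (b) failed, Proposition 3 would give a sequence of models with $\rho\to0$ and $L>\kappa_\rho$. Along a subsequence on which $b$ converges, both cases of Proposition 5 contradict this, because $\sqrt2<2$. The same argument gives the upper bound in (c), since $d\ge d_0$ excludes the second case.

For the lower bound in (c), take the CSBM with $\lambda=0$, $\mu=\rho$ and $\alpha=\rho^2$. Then
$$m_{t+1}=\rho+(1-\rho)\,f\Big(\frac{m_t}{1+\rho m_t}\Big),\qquad f(\gamma)=2\langle\Omega,1-e^{-\gamma\Omega}\rangle=\gamma-\gamma^2+O(\gamma^3).$$
The function $f$ is smooth, increasing and strictly concave. Hence $m=(1+o(1))\sqrt\rho$, and the slope of the recursion at $m$ is $1-(2+o(1))\sqrt\rho$. ∎

## 5 Conclusion

For two balanced groups and a sufficiently small fraction of labels, no choice of graph noise or Gaussian features gives density evolution a slower rate than critical percolation.

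Our constant $\rho_0$ comes from a compactness argument, so Theorem 1(b) is not established at the value $\rho=0.1$ used in [2]. We conjecture that it holds for all $\rho$. At $\rho=0.1$ it would give $\kappa_\rho\approx0.608$, or about five iterations per decimal digit of precision. Another direction is to control the factor $e^{o(t)}$ explicitly in terms of $\rho$.

## A Convergence of density evolution

Write $a\succeq a'$ if $\int g\,\mathrm da\ge\int g\,\mathrm da'$ for all continuous convex $g$. For such $g$, the integrand defining $*$ is continuous, and convex in each variable. So the right side of (2) is monotone and weakly continuous in $c_t$. Since $c_1\succeq c_0$, the sequence $c_t$ increases to a fixed point $c$.

We use the stringy tree lemma ([8]; see [7, Theorem 8]), which states that
$$a^r*a'^{\,r}\succeq(a*a')^r\qquad(0\le r\le1).$$
For $a=G_\gamma*\mathrm{Poi}_d(a')$, put $a_{[r]}=G_{r^2\gamma}*\mathrm{Poi}_d(a'^{\,r})$. Since $G_\gamma$ is the limit of $\mathrm{Poi}_{\gamma/\epsilon^2}(\frac12\delta_\epsilon+\frac12\delta_{-\epsilon})$ as $\epsilon\to0$, the lemma gives
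$$a_{[r]}\succeq a^r .\tag{6}$$

Next, for every channel $a$,
$$E_\rho*a^r\succeq(E_\rho*a)^{r'},\qquad r'=\rho+(1-\rho)r.\tag{7}$$
It suffices to test this on the functions $(|x|-h)_+$ with $h\ge0$. For $h\ge r'$ the right side vanishes. For $h<r'$ the difference between the two sides is at least $\rho(1-r')-(1-\rho)(r'-r)=0$.

Let $\bar c=E_\rho*a$ be any fixed point, with second moment $\bar m$ and $a=G_{\Gamma(\bar m)}*\mathrm{Poi}_d(\bar c^{\,\theta})$. By (7) with $r=0$, we have $c_0\succeq\bar c^{\,\rho}$. If $c_t\succeq\bar c^{\,r}$, then $\Gamma(m_t)\ge\Gamma(r^2\bar m)\ge r^2\Gamma(\bar m)$. So (6) and (7) give
$$c_{t+1}\succeq E_\rho*a_{[r]}\succeq\bar c^{\,r'}.$$
By induction, and because $\bar c\succeq c_0$,
$$\bar c\succeq c_t\succeq\bar c^{\,r_t},\qquad r_t=1-(1-\rho)^{t+1}.\tag{8}$$
Hence $\bar c=c$, and $m-m_t\le1-r_t^2\le2(1-\rho)^{t+1}$.

## B The Hilbert space

### B.1 Proof of Lemma 2

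Define two probability averages by
$$\mathbb E_1[f]=2\langle f,\Omega\rangle,\qquad \mathbb E_2[f]=2\langle f,\Omega^2\rangle.$$
The first has density $\frac12\operatorname{sech}(\pi\omega/2)$, whose second and fourth moments are $1$ and $5$. Thus $\mathbb E_1[\Omega^2]=\mathbb E_2[\Omega]=2$.

The Meixner–Pollaczek polynomials $P_n=P_n^{(3/2)}(\omega/2;\pi/2)$ satisfy [13, §9.7]
$$(1+x)^{s-2}(1-x)^{-1-s}=\sum_{n\ge0}P_n\,(ix)^n,\qquad \mathbb E_2[P_nP_{n'}]=\tfrac12(n+1)(n+2)\,\delta_{nn'}.$$
They are complete because the weight has exponential tails. Differentiating twice gives
$$\partial_x^2\big[(1+x)^s(1-x)^{1-s}\big]=-2\Omega\,(1+x)^{s-2}(1-x)^{-1-s}.$$
We take even parts in $x$ and integrate twice. The lemma follows for $|x|<1$, with
$$e_n=(-1)^{n-1}\frac{2\Omega P_{2n-2}}{2n(2n-1)}.$$
It extends to $|x|=1$ by continuity in $\mathcal H$. ∎

### B.2 Two estimates

With $x=\tanh H$, the inequalities $1-\cos\omega H\le\omega^2H^2/2\le\omega^2(\cosh H-1)$ give
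$$x^2/2\le w_x(0)\le w_x(\omega)\le\min(2,\,2x^2\Omega).$$
Consequently
$$\Lambda m/2\le V(0)\le V(\omega)\le2\Lambda m\,\Omega,\qquad \mathbb E_1[W]=m,\qquad\mathbb E_1[V]=\Lambda m.\tag{9}$$

For a positive function $R$, Cauchy–Schwarz gives
$$\langle\psi,\Pi\psi\rangle=2\langle\psi,\Omega\rangle^2\le\mathbb E_2[1/R]\,\langle\psi,R\psi\rangle.\tag{10}$$
Taking $R=\ell/C-p$ yields the following criterion. If $M\le p+q\Pi$ with $p,q\ge0$, then
$$\ell>p\sup C\quad\text{and}\quad q\,\mathbb E_2\Big[\frac{C}{\ell-pC}\Big]\le1\qquad\Longrightarrow\qquad\|C^{1/2}MC^{1/2}\|\le\ell.\tag{11}$$

## C Reduction to the operator norm

### C.1 Continuity of the norm

We write $M=\lambda^2\theta^{2D-2}+\tau\Pi$, with $0^0=1$.

**Lemma 6.** *Suppose that $(\lambda_n^2,\theta_n,\tau_n)$ converges to a finite limit $(\lambda^2,\theta,\tau)$. Suppose that even functions $C_n$ with $0<C_n\le C_n(0)\le1$ converge pointwise to a continuous $C>0$. Then*
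$$\|C_n^{1/2}M_nC_n^{1/2}\|\to\|C^{1/2}MC^{1/2}\|.$$

*Proof.* The operators $C_n$ and $M_n$ converge strongly. If $\theta<1$, then $M_n^{1/2}$ converges in norm to a compact operator, so $M_n^{1/2}C_nM_n^{1/2}$ converges in norm.

Let $\theta=1$, so that $M=\lambda^2+\tau\Pi$. Strong convergence gives the lower bound on the limit inferior. For the upper bound, take $\ell>\|C^{1/2}MC^{1/2}\|$. Then $\ell>\lambda^2C(0)$, and testing on $C^{1/2}\Omega/(\ell-\lambda^2C)$ gives
$$\tau\,\mathbb E_2\Big[\frac{C}{\ell-\lambda^2C}\Big]<1.$$
By dominated convergence, both strict inequalities hold at index $n$ for large $n$. Since $M_n\le\lambda_n^2+\tau_n\Pi$, the criterion (11) concludes the proof. ∎

### C.2 Proof of Proposition 3

Let $W_t=W_{c_t}$ and $V_{t+1}=d\theta^{2D}W_t+\Gamma(m_t)\Omega$. Then $W_{t+1}=1-(1-\rho)e^{-V_{t+1}}$, and subtracting this from (3) gives
$$W-W_{t+1}=C_tM_t(W-W_t),$$
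where
$$C_t=(1-\rho)\int_0^1e^{-rV-(1-r)V_{t+1}}\,\mathrm dr,\qquad M_t=d\theta^{2D}+\frac{\Gamma(m)-\Gamma(m_t)}{m-m_t}\,\Pi .$$
The quotient is taken to be zero if $m_t=m$. Because $\tau m_t\le\Gamma(m_t)\le\Gamma(m)$, we have $0\le M_t\le M$.

Put $L_t=\|C_t^{1/2}MC_t^{1/2}\|$. Each of $C_t^{1/2}M_t^{1/2}$ and $M_{t+1}^{1/2}C_t^{1/2}$ has norm at most $L_t^{1/2}$. Therefore
$$m-m_{t+1}\le\sqrt2\,\|W-W_{t+1}\|\le\sqrt{2\Lambda}\;L_0\cdots L_{t-1}\,L_t^{1/2}.$$
Both $V$ and $V_{t+1}$ are at least $\Lambda\rho/2$, so $L_t\le\Lambda e^{-\Lambda\rho/2}$. Hence $\sqrt\Lambda\,L_0$ and all the $L_t$ are bounded in terms of $\rho$ alone.

It remains to show that $L_t\le L+o(1)$, uniformly over models. Otherwise there is a sequence of models and of times $t\to\infty$ with $L_t\ge L+\epsilon$. Along it $\Lambda$ is bounded, so we may assume that $\lambda^2$, $\theta$, $\tau$ and $c$ converge. By (8), $c_{t+1}$ has the same limit as $c$.

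The function $C_t$ lies between $1-W_{t+1}$ and $C$, so it has the same pointwise limit as $C$. This limit is continuous, being a Hellinger transform, and it is positive by (9). Lemma 6 shows that $L_t$ and $L$ have the same limit, a contradiction. ∎

## D The ground-state inequality

In this appendix functions are regarded as functions of the complex variable $s$. Thus $\Omega=2s(1-s)$ and, for $|x|<1$,
$$w_x(s)=1-\tfrac12\big[(1+x)^s(1-x)^{1-s}+(1-x)^s(1+x)^{1-s}\big].$$
Both are entire, real on the real axis, invariant under $s\mapsto1-s$, and zero at $s=0$. We call a function with the last three properties *symmetric*.

### D.1 The quadratic form of $D$

On $w_x$ the operator $D$ acts as $\frac12x\partial_x$. Direct differentiation gives
$$Df(s)=\tfrac14\Big[s\big(f(s)-f(s-1)\big)+(1-s)\big(f(s)-f(s+1)\big)\Big]\tag{12}$$
for $f=w_x$. By comparing coefficients, (12) also holds for $f=e_n$. It therefore holds for linear combinations of the $e_n$ and of mixtures of the $w_x$ with $|x|\le r<1$. All such $f$ are entire and symmetric, with polynomial growth on vertical strips.

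Let $g$ be symmetric and holomorphic near the strip $0\le\operatorname{Re}s\le1$, with polynomial growth there. On the line $s=\frac12+iy$, the measure of $\mathcal H$ is $\mathrm dy/(4s(1-s)\sin\pi s)$. The two terms of (12) contribute equally, so
$$\langle g,Df\rangle=\frac18\int_{\mathbb R}\frac{g(s)\,\big(f(s)-f(s+1)\big)}{s\sin\pi s}\,\mathrm dy .$$
The integrand is regular at $s=0$, where both factors of the numerator vanish. We may therefore move the contour to $s=iy$. On that line $f(s+1)=\overline{f(s)}$ and $s\sin\pi s=-y\sinh\pi y$. The real part of $g$ drops out by parity, and we obtain
$$\langle g,Df\rangle=\frac14\int_{\mathbb R}\frac{\operatorname{Im}g(iy)\;\operatorname{Im}f(iy)}{y\sinh\pi y}\,\mathrm dy .\tag{13}$$

### D.2 Proof of Proposition 4

For $\theta\le r<1$ let $F_r=W_{a^r}$, and put $F=F_r+\epsilon\Omega$ with $\epsilon>0$.

We first locate the zeros of $F$ in the closed strip. There $|1-w_x(s)|\le1$, by the weighted arithmetic–geometric mean inequality, so
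$$\operatorname{Re}F\ge2\epsilon\big[\operatorname{Re}s\,(1-\operatorname{Re}s)+(\operatorname{Im}s)^2\big].$$
Thus $F$ vanishes in the closed strip only at $0$ and $1$. These zeros are simple, because $F\ge\epsilon\Omega$ on $[0,1]$. It follows that $g=\psi^2/F$ is admissible in (13).

For complex numbers $\psi$ and $F\ne0$, we have the identity
$$(\operatorname{Im}\psi)^2-\operatorname{Im}(\psi^2/F)\,\operatorname{Im}F=|F|^2\big(\operatorname{Im}(\psi/F)\big)^2\ge0 .$$
Applying (13) to the pairs $(\psi,\psi)$ and $(\psi^2/F,F)$ therefore gives
$$\langle\psi,D\psi\rangle\ge\langle\psi^2,DF/F\rangle .$$

On the line $\operatorname{Re}s=\frac12$, the function $F_r$ is bounded above and away from zero, uniformly in $r\in[\theta,1]$. We let $\epsilon\to0$ by dominated convergence and use $2DF_r=r\partial_rF_r$. This gives
$$2\langle\psi,D\psi\rangle\ge\langle\psi^2,\,r\partial_r\log F_r\rangle .$$
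Now integrate against $\mathrm dr/r$ from $\theta$ to $r_1<1$, and let $r_1\to1$. The result is
$$2\log(1/\theta)\,\langle\psi,D\psi\rangle\ge\langle\psi^2,\log(W_a/W_{a^\theta})\rangle,$$
which is the claim. ∎

## E Proof of Proposition 5

All limits are taken along the given sequence of models.

### E.1 The sequence approaches the threshold

We show that
$$m\to0,\qquad\Lambda\to1,\qquad\rho/m\to0.\tag{14}$$

Suppose that $m$ stays away from zero along a subsequence. By (9), $L\le\Lambda e^{-\Lambda m/2}$, so $\Lambda$ is bounded. Pass to a limit of $(\lambda^2,\theta,\tau,c)$ and keep the same letters for the limiting objects. They satisfy (3) with $\rho=0$ and $\Lambda m>0$. By Lemma 6, they also satisfy $L\ge1$.

If $\theta=1$, then (5) gives $L\le\sup V/(e^V-1)<1$, a contradiction. So assume $\theta<1$. Then $M$ is compact, and $c=G_{\gamma'}*\mathrm{Poi}_{d'}(c^\theta)$ for some $\gamma',d'\ge0$. When $\theta=0$ we take $d'=0$ and $\gamma'=\Lambda m$.

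*A convex eigenfunction.* For $\psi\in\mathcal H$ put $g_\psi(x)=\langle\psi,w_x\rangle$, so that $\int g_\psi\,\mathrm da=\langle\psi,W_a\rangle$. Let $\mathcal K$ be the closed cone of those $\psi$ for which $g_\psi$ is convex. It contains every $e_n$ and is preserved by $M$. It is also preserved by $C$, because
$$g_{C\psi}(x)=\int(1+xy)\,g_\psi\Big(\frac{x+y}{1+xy}\Big)\,c(\mathrm dy)-\int g_\psi\,\mathrm dc .$$
Let $Q$ be the projection on the top eigenspace of the compact operator $M^{1/2}CM^{1/2}$. As $j\to\infty$,
$$(MC/L)^jMe_n\to M^{1/2}QM^{1/2}e_n,$$
and this limit is nonzero for some $n$. So there is a nonzero $\psi\in\mathcal K$ with $MC\psi=L\psi$. The function $g=g_\psi$ is even, convex and nonconstant. It is analytic near $[-1,1]$, because $\psi$ lies in the range of $M$.

*Strict stability.* Let
$$J(r)=\int g\,\mathrm dc_{[r]}=\big\langle\psi,1-\exp(-r^{2D}V)\big\rangle.$$
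The coefficients of $V$ decay exponentially, so we may differentiate at $r=1$:
$$J'(1)=2\langle\psi,C\,DV\rangle=2\langle DMC\psi,W\rangle=L\int xg'(x)\,c(\mathrm dx).$$

Write $c=a*a$ with $a=G_{\gamma'/2}*\mathrm{Poi}_{d'/2}(c^\theta)$. This channel gives positive mass to $(0,1)$. By (6), $J(r)\ge\int g\,\mathrm d(a^r*a^r)$ for $r\le1$, with equality at $r=1$. Comparing left derivatives at $1$ gives
$$J'(1)\le\int xg'(x)\,c(\mathrm dx)-2\iint xy\;\zeta\Big(\frac{x+y}{1+xy}\Big)\,a(\mathrm dx)\,a(\mathrm dy),$$
where $\zeta(x)=xg'(x)-g(x)$.

The function $\zeta$ is even and strictly increasing on $[0,1]$. For $x,y\in(0,1)$ we have $\frac{x+y}{1+xy}>\frac{|x-y|}{1-xy}$. Pairing $y$ with $-y$ therefore shows that the double integral is positive. Since $xg'(x)\ge0$, we get $L<1$, a contradiction. Hence $m\to0$.

We return to the original sequence. From (9), $m\ge1-e^{-\Lambda m/2}$, so $\Lambda m\to0$. Applying $\mathbb E_1$ to the Taylor expansion of (3) gives
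$$m=\rho+(1-\rho)\big(\Lambda m-\tfrac12\mathbb E_1[V^2]\big)+O\big((\Lambda m)^3\big).\tag{15}$$
Thus $1-\rho/m=\Lambda(1+o(1))$. Since $\Lambda\ge L$ and $\liminf L\ge1$, this proves (14).

### E.2 The case $\lim b<1$

By (3), (9) and (14), we have $\|W-V\|=O(\rho+m^2)=o(m)$. On the orthogonal complement of $\Omega$, the norm of $M$ is $b$. Hence
$$(1-b)\,\|W-m\Omega\|\le\|W-V\|=o(m).$$
So $W/m$ and $V/m$ converge to $\Omega$ in $\mathcal H$, and both are bounded by a constant times $\Omega$. It follows that
$$\mathbb E_1[V^2]=(2+o(1))m^2,\qquad\mathbb E_2[W]=(2+o(1))m,\qquad\mathbb E_2[W^2]=O(m^2).$$
Equation (15) now gives $\Lambda=1-\rho/m+m+o(m)$.

We have $M\le b+(\Lambda-b)\Pi$. Fix $\epsilon\in(0,1)$ and put $\ell=\Lambda-(2-\epsilon)m$. Expanding in $W=1-C$ gives
$$(\Lambda-b)\,\mathbb E_2\Big[\frac C{\ell-bC}\Big]=\Big(1+\frac{(2-\epsilon)m}{\ell-b}\Big)\Big(1-\frac{(2+o(1))m}{\ell-b}\Big),$$
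which is eventually less than $1$. By (11),
$$L\le\ell=1-\frac\rho m-(1-\epsilon-o(1))\,m\le1-2\sqrt{(1-\epsilon-o(1))\,\rho}.$$
Since $\epsilon$ is arbitrary, the first claim follows.

### E.3 A scalar inequality

Define
$$j_\rho(v)=1-\log\frac{v}{1-(1-\rho)e^{-v}}-\frac{(1-\rho)e^{-v}}{\kappa_\rho}.$$

**Lemma 7.** *There is $\eta>0$ such that, for all small $\rho$, we have $j_\rho\ge0$ on $(0,\log8]$ and $j_\rho\ge\eta$ on $[0.01,\log8]$.*

*Proof.* Put $\epsilon=1-\kappa_\rho$ and $y=1-e^{\epsilon-v}$. For small $\rho$ we have $y\in[-1,7/8]$. Then $j_\rho(v)$ has the sign of
$$\phi(y)-\epsilon\big(1-(1-y)e^y\big),\qquad\text{where }\phi(y)=ye^y+\log(1-y).$$
The derivative $\phi'(y)$ has the sign of $(1-y^2)e^y-1$. So $\phi$ decreases on $[-1,0]$, and on $[0,1)$ it first increases and then decreases.

Near $0$ we have $\phi(y)\sim y^2/2$, and $\phi(7/8)>2.099-2.080>0$. Hence $\phi(y)$ is at least a positive constant times $y^2$ on $[-1,7/8]$. The factor multiplying $\epsilon$ is $O(y^2)$, which proves the first claim.

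The same computation with $\epsilon=0$ gives $j_0>0$ on $(0,\log8]$. Since $j_\rho\to j_0$ uniformly on $[0.01,\log8]$, the second claim follows. ∎

### E.4 The case $\lim b\ge1$

Since $b=\lambda^2\theta^2\le\lambda^2\le\Lambda\to1$, we have $\theta\to1$, $d\to1$ and $\tau\to0$. Models with $\theta=1$ satisfy $L\le\kappa_\rho$ by Section 4.2, so assume $0<\theta<1$. Put
$$U=d\theta^{2D}W,\qquad\gamma=\tau m,\qquad\beta=\log(1+\tau/\lambda^2).$$
Then $V=U+\gamma\Omega$ and $\gamma\to0$. Eventually
$$\gamma\le\lambda^2m/2\le U\le2d\le\log8-0.04 .$$

We have $\log M=\log(d\theta^{2D})+\beta\Pi$ and $M^{-1}\ge1-\log M$. By Proposition 4,
$$M^{-1}\ge1-\log(U/W)-\beta\Pi$$
as forms on the span of the $e_n$. It therefore suffices to find a function $R$ such that
$$\beta\Pi\le R\qquad\text{and}\qquad1-\log(U/W)-R\ge C/\kappa_\rho .\tag{16}$$
Indeed, (16) gives $C\le\kappa_\rho M^{-1}$ on this span. The span is dense and invariant under $M^{1/2}$, so $L\le\kappa_\rho$.

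If $\gamma=0$, take $R=0$ and apply Lemma 7. If $\gamma>0$, let $R_0=\log(V/U)$. The function
$$y\mapsto\frac1{\log(1+\gamma/y)}=\frac1\gamma\int_0^1y^r(y+\gamma)^{1-r}\,\mathrm dr$$
is concave, and $\mathbb E_2[U/\Omega]=\lambda^2m$. Jensen's inequality gives $\mathbb E_2[1/R_0]\le1/\beta$.

The function $R_0$ is too large at high frequencies, so we modify it there. Define
$$R=\begin{cases}R_0&\text{on }\{\gamma\Omega<0.01\},\\ R_0+\eta&\text{on }I=\{0.01\le\gamma\Omega\le0.04\},\\ \eta&\text{on }O=\{\gamma\Omega>0.04\}.\end{cases}$$

*The first condition in (16).* On $I$ we have $R_0\le\log(1+1/\gamma)$, because $U\ge\gamma$. So
$$\mathbb E_2[1/R]-\mathbb E_2[1/R_0]\le\frac{\mathbb E_2[1_O]}{\eta}-\frac{\eta\,\mathbb E_2[1_I]}{(\log(1+1/\gamma)+\eta)^2}.$$
As $\gamma\to0$,
$$\sqrt\gamma\log\mathbb E_2[1_I]\to-\tfrac\pi2\sqrt{0.02},\qquad\sqrt\gamma\log\mathbb E_2[1_O]\to-\tfrac\pi2\sqrt{0.08}.$$
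The difference above is therefore eventually negative. Hence $\mathbb E_2[1/R]\le1/\beta$, and (10) gives $\beta\Pi\le R$.

*The second condition in (16).* Outside $O$ we have $V\le\log8$ and
$$1-\log(U/W)-R_0-C/\kappa_\rho=j_\rho(V).$$
By Lemma 7 this is nonnegative, and it is at least $\eta$ on $I$.

On $O$, put $v=\min(V,\log8)$. Then $v\ge\max(U,0.04)$ and $C\le(1-\rho)e^{-v}$, so
$$1-\log(U/W)-C/\kappa_\rho\ge j_\rho(v)\ge\eta .$$
This establishes (16) and completes the proof of Proposition 5. ∎
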